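# Linear regression with heteroskedastic, pairwise independent errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We study linear regression in the subset-of-signals model. Each of $n$ sources reports one linear measurement of $\beta^*\in\mathbb R^d$ with Gaussian error. The variances are unknown, and $m$ of them are at most 1. Known guarantees for this model assume mutually independent errors. We ask what can be achieved when the errors are only *pairwise* independent.

For spherical designs we answer this question up to logarithmic factors. Sub-constant error is possible exactly when $m$ exceeds $\min\{\sqrt{nd},\,dn^{1/3},\,d^{3/2}n^{1/4}\}$. Above this threshold the minimax error is $(nd^3/m^4)^{1/6}+\frac{\sqrt{nd}}{m}\min\{1,d^2/m\}$, and it is attained in polynomial time. In particular, the rate $\sqrt{nd}/m$ of classical convex estimators, which is suboptimal under full independence, becomes optimal whenever $\sqrt{nd}\lesssim m\le d^2$.

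## 1 Introduction

Data pooled from many workers or sensors is uneven in quality, and we rarely know which sources to trust. We usually know even less about how their errors are related. Classical regression theory asks little on this second point: the Gauss–Markov theorem needs only uncorrelated errors, and the risk of weighted least squares is determined by their pairwise marginals.

With unknown variances, the standard benchmark is the *subset-of-signals* model, in which an unknown set of $m$ sources has variance at most 1. It grew out of work on mean estimation [Chierichetti et al., 2014, Liang and Yuan, 2020]. There the median needs $m\gtrsim\sqrt n$ for sub-constant error, while the optimal requirement is about $n^{1/4}$ [Compton and Valiant, 2024].

For regression, Chaudhary et al. [2026] proved that $L1$ regression and iterative truncation have error $\tilde O(\sqrt{nd}/m)$. Compton and Schramm [2026] obtained the near-optimal error $\tilde O((nd^3/m^4)^{1/6})$ once $m\ge\tilde\Omega(d^{3/4}n^{1/4})$, and showed that convex M-estimators cannot reach this threshold.

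The $L1$ analysis of Chaudhary et al. has an unusual feature. The noisy sources enter it only through the norm of one signed sum (their Lemma 3.4), and a second moment controls that norm. So $L1$ regression needs only pairwise independence from those sources. Does the improvement over $\sqrt{nd}/m$ survive under this assumption, or are the classical estimators then the best possible? We show that both happen, depending on the dimension, and that a third regime lies between them.

### 1.1 Our Results

**Setup and Notation.** We observe $y_i=\langle x_i,\beta^*\rangle+\epsilon_i$ for $i\in[n]$, where $d\le n$ and $\|\beta^*\|\le n$. The rows $x_i$ of the design $X$ are independent and uniform on the sphere of radius $\sqrt d$. With this scaling, $\ell_2$ error equals prediction error. We write $L=\ln n$ and assume that $n$ exceeds an absolute constant.

**Pairwise model.** The noise levels $\sigma_i$ are fixed before $X$ is drawn, and at least $m$ of them are at most 1. Conditionally on $X$,
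$$(\epsilon_i,\epsilon_j)\sim\mathcal N(0,\sigma_i^2)\otimes\mathcal N(0,\sigma_j^2)\qquad\text{for all }i\ne j.$$
As in the Gauss–Markov setting, the conditional law of the whole error vector is otherwise arbitrary, and it may depend on $X$. Define
$$m^*=\min\big\{\sqrt{nd},\ dn^{1/3},\ d^{3/2}n^{1/4}\big\},\qquad r(m)=\Big(\frac{nd^3}{m^4}\Big)^{1/6}+\frac{\sqrt{nd}}{m}\min\Big\{1,\frac{d^2}{m}\Big\}.$$

**Lower Bound.** Our first result holds for all estimators, regardless of running time.

**Theorem 1.1.** *Let $d\ge2L^2$. For every estimator there is an instance of the pairwise model on which, with probability at least $1/3$,*
$$\|\hat\beta-\beta^*\|\ge L^{-47}\min\{1,r(m)\}.$$
*If $m\le m^*/L^{23}$, the right side can be replaced by 1. In these instances the low-noise errors are mutually independent, and independent of everything else.*

**Efficient Algorithms.** Our second result matches this bound. It uses the Huber estimator with threshold 1, whose solutions are the fixed points of iterative truncation at level 1.

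**Theorem 1.2.** *In the pairwise model, each of the following holds with probability at least $0.9$.*

1. *If $m\ge C\sqrt{nd}$, the Huber estimator has error $O(\sqrt{nd}/m)$.*
2. *If $m\ge L^{14}m^*$, a polynomial-time algorithm that is given $m$ has error $O(L^{14}r(m))$.*

Up to logarithms, which we have not optimized, the threshold for sub-constant error is therefore as follows.

| Sample size | Threshold $m^*$ | Error just above the threshold |
|---|---|---|
| $n\le d^3$ | $\sqrt{nd}$ | $1$ |
| $d^3\le n\le d^6$ | $dn^{1/3}$ | $(d^3/n)^{1/6}$ |
| $n\ge d^6$ | $d^{3/2}n^{1/4}$ | $d^{-1/2}$ |

Just below the threshold the error is at least 1. In the last two regimes it can thus drop by a polynomial factor while $m$ changes by a polylogarithmic one.

**Remark.** For $\sqrt{nd}\lesssim m\le d^2$, the Huber estimator is minimax up to logarithms. So is $L1$ regression, in the range covered by Chaudhary et al., if the low-noise samples are mutually independent. Indeed, their proof applies with Chebyshev's inequality in Lemma 3.4. At the other end, for $m\ge\tilde\Omega(d^{3/2}n^{1/4})$, pairwise independence already gives the rate of Compton and Schramm.

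## 2 Notation and Organization

The letters $C,c$ denote positive absolute constants, and $o(\cdot)$ refers to $n\to\infty$, uniformly in the other parameters. For matrices, $\|\cdot\|$ is the operator norm. We write $\|\cdot\|_F$ for the Frobenius norm of a tensor, $\mathcal B(z,r)$ for a Euclidean ball, and $\varphi_w$ for the density of $\mathcal N(0,w^2)$. The function $\phi$ truncates a real number to $[-1,1]$.

For a unit vector $v$, the projection $t=\langle x_i,v\rangle$ has density $p(t)\propto(1-t^2/d)_+^{(d-3)/2}$. Let $q_0,q_1,\dots$ be its orthonormal polynomials. For fixed $x_i$, the function $v\mapsto q_k(\langle x_i,v\rangle)$ is a spherical harmonic of degree $k$ and unit norm. The space of such harmonics has dimension $D_k\ge c\,d^{\min(k,4)}$. For a function $\ell(\epsilon,t)$ we write
$$\ell_k(\epsilon)=\int\ell(\epsilon,t)\,q_k(t)\,p(t)\,dt.$$

**Organization.** Section 3 proves the lower bound, with one estimate deferred to Appendix B. Section 4 presents the algorithm, which is analyzed in Appendix C. Appendix A discusses related work.

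## 3 The Lower Bound

**Analysis Outline.** We let the noisy errors depend slightly on $t_i=\langle x_i,v\rangle$, where $v$ is a secret random direction. The dependence is chosen so that the data cannot distinguish $\beta^*$ from $\beta^*-2sv$.

Averaging over $v$ spreads a dependence of degree $k$ over $D_k$ dimensions, so higher degrees cause weaker pairwise correlations. Lemmas 3.1 and 3.2 show that weak correlations can be removed exactly. Lemma 3.3 gives three ways to make the two parameters indistinguishable, using degrees at least 1, 2 and 3 respectively. We choose among them separately at each scale of the noise density.

The first lemma uses the sine transform from Krivine's rounding [1979].

**Lemma 3.1.** *Let $\xi\in\{\pm1\}^n$ be random, put $\xi_0=1$, and let $Z=(\mathbb E\xi_i\xi_j)_{i,j=0}^n-I$. If $\|Z\|\le\kappa$, then the law of $\xi$ is within total variation $2\kappa$ of a law of pairwise independent uniform signs.*

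*Proof.* Let $\Gamma_{ij}=\sin(-\pi Z_{ij}/(4\kappa))$. The $k$th entrywise power of $Z$ has norm at most $\|Z\|^k$, so $\|\Gamma\|\le\sinh(\pi/4)<1$. Also, $\Gamma$ has zero diagonal.

Draw $g\sim\mathcal N(0,I+\Gamma)$ and set $\xi_i'=\operatorname{sign}(g_ig_0)$. For $0\le i<j\le n$, Sheppard's formula gives
$$\mathbb E\xi_i'\xi_j'=\tfrac2\pi\arcsin\Gamma_{ij}=-Z_{ij}/(2\kappa).$$
Mixing the laws of $\xi$ and $\xi'$ in the ratio $1:2\kappa$ makes all means and correlations zero. For signs, this is pairwise independence. □

**Lemma 3.2.** *Suppose that*
$$\sup|\ell|\le1/L,\qquad n\,\mathbb E_{\epsilon\sim\varphi_T}\,\ell_k(\epsilon)^2\le D_k/L\quad\text{for all }k\ge0.\tag{1}$$
*Put $\bar\ell(t)=\int\ell(\epsilon,t)\varphi_T(\epsilon)\,d\epsilon$. Draw $X$ and an independent uniform unit vector $v$. Then draw the $\epsilon_i$ independently with densities $\varphi_T(\epsilon)\big(1+\ell(\epsilon,t_i)-\bar\ell(t_i)\big)$.*

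*The law of $(X,\epsilon)$ is within total variation $o(1)$ of a law with the same $X$-marginal under which, given $X$, the errors are pairwise independent $\mathcal N(0,T^2)$.*

*Proof.* Draw independent candidates $\epsilon_i^+,\epsilon_i^-\sim\varphi_T$ and put
$$b_i(v)=\ell(\epsilon_i^+,\langle x_i,v\rangle)-\ell(\epsilon_i^-,\langle x_i,v\rangle).$$
Given $v$, draw independent signs $\xi_i$ with means $b_i(v)$, and let $\epsilon_i=\epsilon_i^{\xi_i}$. Averaging over the unused candidate shows that $\epsilon_i$ has the stated density.

The $b_i$ are i.i.d. elements of $L^2(\mathbb S^{d-1})$ of norm at most $2/L$. By rotation invariance, $\mathbb E\,b_i\otimes b_i$ acts on harmonics of degree $k$ as the scalar
$$\mathbb E\big(\ell_k(\epsilon^+)-\ell_k(\epsilon^-)\big)^2/D_k\le2/(nL).$$
For $n$ i.i.d. vectors of norm at most $a$, the Gram matrix has norm at most $C(n\|\mathbb E\,b\otimes b\|+a^2\log n)$ with probability at least $1-1/n$. This follows from Oliveira [2010, Lemma 1], which is dimension-free and so applies in a separable Hilbert space. Hence $G=\mathbb E_v\,b(v)b(v)^\top$ has norm $O(1/L)$ with that probability.

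Condition on $X$ and on the candidates, and average over $v$. Then $\mathbb E\xi_i\xi_j=G_{ij}$ for $i\neq j$, and $\|\mathbb E\xi\|^2\le\|G\|$. Lemma 3.1 therefore applies with $\kappa=\|G\|+\|G\|^{1/2}$.

When the bound on $\|G\|$ holds, replace the signs by those of Lemma 3.1. Otherwise use independent uniform signs. This changes the law by $O(L^{-1/2})$. Each pair of signs is now uniform and independent of $X$ and the candidates, so the selected errors have the required law. □

We next build the perturbation. Fix $s\in(0,1]$, $\alpha\le1/2$, and a power of two $T\ge2$. We split the noise density $f=\alpha\varphi_1+(1-\alpha)\varphi_T$ into scales.

Let $h_w=\varphi_w-\frac{w^2-1}{2}\varphi_w''$. Its moments of orders $0,1,2$ are $1,0,1$, and $h_1=\varphi_1$. Thus $f$ is the sum of the following pieces:

- the *inner pieces* $g=\alpha(h_{w/2}-h_w)$ for $w=2,4,\dots,T$, with width $w$ and weight $\alpha_g=\alpha$;
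- the *outer piece* $g=\alpha h_T+(1-\alpha)\varphi_T$, with width $w=T$ and weight $\alpha_g=1$.

An inner piece has vanishing moments of orders $0,1,2$. So its first two antiderivatives decay at both infinities and have integral zero.

For a piece $g$, write $\partial=s\,\partial_y$ and define
$$U(y,t)=\int_{-\infty}^tp(\theta)\int_{-\theta}^{\theta}g(y+s\eta)\,d\eta\,d\theta,\qquad R_j=(\partial_t+\partial)^j\,\partial^{\,2-j}U.$$
Here $j\in\{1,2,3,4\}$ for inner pieces and $j=1$ for the outer piece. Negative powers of $\partial$ are defined using the antiderivatives of $g$.

**Lemma 3.3.** *Adding any one of*
$$\tfrac12R_1,\qquad\tfrac14R_2,\qquad\tfrac14R_3-\tfrac1{16}R_4\tag{2}$$
*to $p(t)g(y-st)$ gives a function that is even in $t$. Moreover, $\int R_j\,dy=0$ for every $t$, and $\int R_j(\epsilon+st,t)\,t^k\,dt=0$ for every $\epsilon$ and every $k<j$.*

*Proof.* The function $\partial_tU$ is odd in $t$. Hence $U$ is even in $t$ and vanishes for $|t|\ge\sqrt d$. Put
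$$W=\partial\,\partial_tU=p(t)\big[g(y+st)-g(y-st)\big].$$
The odd part of $p(t)g(y-st)$ is $-W/2$. By the binomial theorem, the odd parts of $R_1,\dots,R_4$ are
$$W,\qquad2W,\qquad3W+\partial^{-1}\partial_t^3U,\qquad4W+4\partial^{-1}\partial_t^3U.$$
So each expression in (2) has odd part $W/2$.

The integral over $y$ vanishes because $\int g^{(2-j)}=0$. Finally, $R_j(\epsilon+st,t)$ is the $j$th derivative of the compactly supported function $t\mapsto(\partial^{2-j}U)(\epsilon+st,t)$. Integration by parts gives the last claim. □

Corrections of higher degree are larger in magnitude, as the next lemma quantifies. Let $\mathcal D=\{(\epsilon,t):|\epsilon|\le LT,\ |t|\le L\}$, and put
$$\rho=\frac ws,\qquad B=\alpha_g\,\rho^{\,j-2},\qquad\ell^{g,j}(\epsilon,t)=\mathbf 1_{\mathcal D}\,\frac{R_j(\epsilon+st,t)}{p(t)\varphi_T(\epsilon)}.$$

**Lemma 3.4.** *Suppose that $d\ge2L^2$ and $L^2\le T/s\le n$. Then:*

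1. *$\sup|\ell^{g,j}|\le CL^8BT/w$, and $\mathbb E(\ell^{g,j})^2\le CL^8B^2T/w$ under $\varphi_T\otimes p$.*
2. *$\sup|\ell^{g,j}_k|\le n^{-10}$ for $k<j$, and $\iint_{\mathcal D^c}|R_j(\epsilon+st,t)|\,d\epsilon\,dt\le n^{-10}$.*

The proof is in Appendix B.

*Proof of Theorem 1.1.* Increasing $m$ shrinks the model, and $m^*\ge n^{1/4}$, so we may assume $m\ge L$. Put $\tilde m=L^{23}m$ and $A=\sqrt{nd}$.

If $\tilde m>n$, then $r(m)\le2A/m\le2L^{23}\sqrt{d/n}$. The classical $\Omega(\sqrt{d/n})$ bound for independent unit-variance errors then suffices.

Otherwise, take $s=1$ if $\tilde m\le m^*$, and $s=\min\{1,r(\tilde m)/2\}$ if not. Let $\alpha=2m/n$, and let $T$ be the power of two with
$$L^{11}\sqrt{n/d}\le T/s<2L^{11}\sqrt{n/d}.$$
Since $s\ge\frac12\sqrt{d/n}$, we have $T\ge2$.

*Choosing the corrections.* For a piece of width $w$, put $N=nw/T$. We claim that for each piece, one of the corrections in (2) uses only indices $j$ satisfying
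$$nB\le L^{-11}\min\{N,\sqrt{Nd^j}\}.\tag{3}$$
For the outer piece, (3) holds with $j=1$ by the choice of $T$. For an inner piece, $N\ge\rho A/(2L^{11})$, so it suffices that
$$\tilde m\,\rho^{\,j-2}\le\min\{\rho A,\sqrt{\rho Ad^j}\}.\tag{4}$$

Suppose first that $\tilde m>m^*$. Then $1/\rho\le s$ is at most the larger of the two terms of $r(\tilde m)$. If that is the first term, (4) holds with $j=1$, using $\rho A\ge d$. If it is the second, (4) holds with $j=2$.

Now suppose that $\tilde m\le m^*$, so that $\tilde m\le A$. If (4) fails for $j=2$, then $\rho<\tilde m^2/(Ad^2)$. The bounds $\tilde m^3\le nd^3$ and $\tilde m^4\le nd^6$ then give
$$\tilde m\rho\le A,\qquad\tilde m^2\rho\le Ad^3,\qquad\rho^2\le d.$$
These imply (4) for both $j=3$ and $j=4$, which proves the claim.

*Removing the correlations.* Let $R$ be the sum of the chosen corrections. Let $\ell$ be the same linear combination of the $\ell^{g,j}$, divided by $1-\alpha$. There are $O(L)$ terms. By (3) and Lemma 3.4, each satisfies
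$$\sup|\ell^{g,j}|\le CL^{-3},\qquad n\,\mathbb E(\ell_k^{g,j})^2\le CL^{-14}D_k\quad\text{for all }k.$$
Here we used $d^j\le CD_k$ for $k\ge j$, and part 2 of the lemma for $k<j$. The triangle inequality gives (1).

Draw errors from the pairwise independent law of Lemma 3.2. Put each index in a set $S$ independently with probability $\alpha$, and replace the errors in $S$ by fresh $\mathcal N(0,1)$ variables. Draw $\beta^*\sim\mathcal N(0,L^2I)$ independently.

With probability $1-o(1)$ we have $|S|\ge m$ and $\|\beta^*\|\le n$. Every such pair $(S,\beta^*)$ defines a valid instance. By averaging, it suffices to show that any estimator has error at least $s$ with probability $1/2-o(1)$ in this experiment.

*Indistinguishability.* We make two changes, each of total variation $o(1)$. First, we return to the original law of Lemma 3.2, with its hidden direction $v$. Second, we set $\beta^*=\beta_0+sv$, where $\beta_0\sim\mathcal N(0,L^2I)$ is independent of everything else.

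Given $(\beta_0,v)$, the samples are now i.i.d. Write $y=y_i-\langle x_i,\beta_0\rangle=st+\epsilon$. Its conditional law depends on $x_i$ only through $t$, and the density of $(t,y)$ is
$$p(t)f(y-st)+(1-\alpha)\,p(t)\,\varphi_T(\epsilon)\big(\ell(\epsilon,t)-\bar\ell(t)\big).$$
By Lemma 3.4 and $\int R\,dy=0$, this is within $n^{-9}$ in $L^1$ of $p(t)f(y-st)+R(y,t)$. The latter is even in $t$ by Lemma 3.3.

Hence the laws of the whole sample given $(\beta_0,v)$ and given $(\beta_0,-v)$ are within $o(1)$ in total variation. They are equally likely, and their parameters are $2s$ apart. So every estimator has error at least $s$ with probability $1/2-o(1)$. □

## 4 Iterated Convex Fits on Residuals

Part 1 of Theorem 1.2 is proved in Appendix C.1. It also gives part 2 when $m<L^{14}d^2$. In that case $m^*<d^2$, which forces $n\le d^3$ and $m^*=\sqrt{nd}$, and we have $\sqrt{nd}/m\le L^{14}r(m)$. The remaining case is the following.

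**Theorem 4.1.** *If $m\ge L^{14}\max\{m^*,d^2\}$, then Algorithm 1 runs in polynomial time and has error at most $L^{14}r(m)$ with probability $1-o(1)$.*

**The Algorithm.** As in iterative truncation, we keep a current estimate and halve a residual window $w$ after each stage. We use a loss $\Psi$ with derivative
$$\psi(a)=ae^{-a^2/2}+\gamma\int_0^ae^{-u^2/2}\,du.$$
The first term is the classical Welsch score, which ignores residuals far outside the window. The second is monotone, and supplies curvature when the window is crowded.

The resulting objective need not be convex. When we cannot guarantee convexity, we replace it by its cubic Taylor polynomial. The Hessian of a cubic is affine, so the set on which it is positive semidefinite is convex. Ahmadi and Zhang [2022] used this fact to find local minima of cubics efficiently.

> **Algorithm 1: Iterated convex fits**
>
> **Input:** the pairs $(x_i,y_i)$ and the parameter $m$.
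>
> Set $\nu=\dfrac{m^2}{2L^{14}d^2\sqrt{nd}}$, $\ \rho=\min\{\nu,(\nu d)^{1/3}\}$, $\ \gamma=\dfrac{L^7(d^2+\rho^2d)}{m}$, and $b=0$.
>
> **For** $w=2^K,2^{K-1},\dots,1$, where $K=\lceil\log_2(n\rho)\rceil$:
>
> 1. Let $F(z)=\sum_i\Psi\big((y_i-\langle x_i,b\rangle)/w-\langle x_i,z\rangle\big)$.
> 2. If $\rho\ge4\sqrt d$, let $P=F$ and $\mathcal K=\mathcal B(0,1/\rho)$. Otherwise let $P$ be the cubic Taylor polynomial of $F$ at 0, and let $\mathcal K=\{z\in\mathcal B(0,1/\rho):\nabla^2P(z)\succeq0\}$.
> 3. Find $\hat z\in\mathcal K$ that minimizes $P$ up to additive error 1. Set $b\leftarrow b+w\hat z$.
>
> **Output:** $b$.

**Proof Overview.** Pairwise independence is too weak for a union bound over a net, so we apply second moment bounds only at $\beta^*$. Bounding all the derivative tensors there shows that $F$ is strongly convex within distance about $1/\sqrt d$ of the truth. This handles $\rho\ge4\sqrt d$.

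For smaller $\rho$, we show that the cubic has a small gradient and a positive definite Hessian at the truth. Minimizing it over $\mathcal K$ then halves the error bound. The details are in Appendix C.2.

## Conclusion and Future Directions

Weakening independence to pairwise independence changes both the threshold and the optimal rate of heteroskedastic regression. Classical convex estimators become optimal when $\sqrt{nd}\lesssim m\le d^2$, and throughout the range above the threshold the optimal rate is attained efficiently.

Three questions remain open. Below the threshold we show only that the error is at least 1, and its true size is unknown. We have not treated $k$-wise independence for $k>2$. Finally, it would be interesting to extend Algorithm 1 to arbitrary covariates on the noisy sources.

## A Additional Related Work

Our lower bound starts from a two-variance instance of the kind used by Liang and Yuan [2020]. Hiding a direction by matching low-degree moments is the method of Diakonikolas et al. [2017] for statistical query lower bounds. Here the moments must be controlled around two regression vectors at once, and the conclusion is information-theoretic. Turning approximate bounded independence into exact independence by mixing goes back to Alon et al. [2003]. Lemma 3.1 is an operator-norm version for pairs.

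**Prior work and direct comparisons.** Chaudhary et al. [2026] and Compton and Schramm [2026] both assume mutual independence. They cover more general designs than we do and give smaller failure probabilities. The halving schedule of Algorithm 1 comes from iterative truncation, and windowed scores are central to Compton and Schramm's algorithm.

In the oblivious model with random design [d'Orsi et al., 2021], the errors may be arbitrarily dependent, but the whole error vector is independent of $X$. That model and ours are incomparable.

## B Technical Lemmas for Section 3

### B.1 Proof of Lemma 3.4

Let $\mathcal E(u)=(4+u^2)^2e^{-u^2/2}$, which decreases in $|u|$. Every piece satisfies
$$|g^{(k)}(y)|\le C\alpha_gw^{-1-k}\mathcal E(y/w)\qquad\text{for }0\le k\le2.$$
Inner pieces also satisfy this for $k=-1,-2$, by integrating from the nearer infinity.

Put $\omega(t)=(1+|t|)^3(1-t^2/d)_+^{(d-9)/2}$. The formula for $p$ gives the following bounds:

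- $|p^{(k)}|\le C\omega$ for $k\le3$;
- $\omega(t)\le(1+|t|)^3e^{-t^2/4}$, and $\omega(t)\le CL^3p(t)$ for $|t|\le L$;
- $p(\theta)\le p(t)e^{-(\theta^2-t^2)/4}$ for $\theta\ge|t|$.

The function $R_j$ is a linear combination of the terms $\partial_t^a\partial^{2-a}U$ with $0\le a\le j$. For $a\ge1$, differentiate
$$\partial_tU=p(t)\int_{-t}^tg(y+s\eta)\,d\eta.$$
For $a=0$, use
$$U=-\int g(y+s\eta)\int_{\max(|t|,|\eta|)}^\infty p(\theta)\,d\theta\,d\eta.$$
In both cases only the functions $s^kg^{(k)}$ with $2-j\le k\le2$ appear. Since $\rho\ge1$, we obtain
$$|R_j(y,t)|\le CB\int\frac1w\,\mathcal E\Big(\frac{y+s\eta}{w}\Big)\,\mu_t(d\eta),\qquad\mu_t=\omega(t)\big(\delta_t+\delta_{-t}+e^{-(\eta^2-t^2)_+/4}\,d\eta\big).\tag{5}$$
In particular, $\iint|R_j|\le CB$.

Let $y=\epsilon+st$ with $|\epsilon|\le LT$. Since $w\le T$ and $s/T\le L^{-2}$,
$$\mathcal E\Big(\frac{y+s\eta}{w}\Big)\le\mathcal E\Big(\frac{\epsilon+s(t+\eta)}{T}\Big)\le CL^4\,T\varphi_T(\epsilon)\,e^{2|t+\eta|/L}.$$
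Substituting into (5) gives
$$\frac{|R_j(\epsilon+st,t)|}{\varphi_T(\epsilon)}\le CL^4\,\frac{BT}{w}\,(1+|t|)\,e^{4|t|/L}\,\omega(t).\tag{6}$$
For $|t|\le L$ this is the claimed supremum bound. The second moment is at most $\sup|\ell^{g,j}|\iint|R_j|$, which completes part 1.

For $k<j$ and $|\epsilon|\le LT$, Lemma 3.3 gives
$$\ell_k^{g,j}(\epsilon)=-\frac1{\varphi_T(\epsilon)}\int_{|t|>L}R_j(\epsilon+st,t)\,q_k(t)\,dt.$$
By (6) and $|q_k(t)|\le C(1+|t|)^3$, this has magnitude at most $n^Ce^{-cL^2}\le n^{-10}$. For $|\epsilon|>LT$ the coefficient is zero.

Finally, the measure $\mu_t(d\eta)\,dt$ gives mass at most $Ce^{-cL^2}$ to the set $\{\max(|t|,|\eta|)>L\}$. Off this set, $|\epsilon|>LT$ implies $|y+s\eta|\ge(L-1)w$. So (5) bounds the integral over $\mathcal D^c$ by $n^Ce^{-cL^2}\le n^{-10}$. □

## C Analysis of the Algorithms

Throughout this appendix we use that the samples $(x_i,\epsilon_i)$ are pairwise independent, so variances of sums add.

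### C.1 The Huber estimator

We have $\mathbb E\|\sum_ix_i\phi(\epsilon_i)\|^2\le nd$, so this norm is at most $10\sqrt{nd}$ with probability $0.99$.

Fix $m$ low-noise indices. By Chebyshev's inequality, at least $m/3$ of them have $|\epsilon_i|\le1/2$ with probability $1-o(1)$. For a unit vector $v$, the projection $t_i=\langle x_i,v\rangle$ satisfies $0.05\le|t_i|\le5$ with probability at least $0.9$. The $x_i$ are independent and $m\ge Cd$. So the VC inequality shows that, with probability $1-o(1)$, this condition holds for at least $5m/6$ of the fixed indices, simultaneously for all $v$. At least $m/6$ indices therefore satisfy both conditions.

For $s\le0.1$, the derivative of the Huber objective at $\beta^*+sv$ in direction $v$ is
$$-\sum_it_i\phi(\epsilon_i)+\sum_it_i\big(\phi(\epsilon_i)-\phi(\epsilon_i-st_i)\big)\ge-10\sqrt{nd}+\frac{ms}{2400}.$$
Indeed, every term of the second sum is nonnegative, and it equals $st_i^2$ on those $m/6$ indices. The derivative is positive at some $s=O(\sqrt{nd}/m)$, for every $v$. By convexity, all minimizers lie within that distance of $\beta^*$. □

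### C.2 Proof of Theorem 4.1

**Lemma C.1.** *The parameters of Algorithm 1 satisfy*
$$\gamma\le1,\qquad L\le\rho\le n,\qquad\gamma\sqrt{nd}\le\frac{m}{L^7\rho},\qquad\frac1{2\rho}\le L^{14}r(m).$$
*If $\rho<4\sqrt d$, then also $\gamma\rho^2\ge L^7$.*

*Proof.* We have $L^7d^2/m\le L^{-7}$ and $L^7\rho^2d/m\le L^7(\nu d)^{2/3}d/m\le L^{-7/3}$. So $\gamma\le1$ and $\rho\le n$. The third inequality follows from $\rho(d^2+\rho^2d)\le2\nu d^2$. The fourth follows from the definition of $\rho$ and from $m\ge d^2$.

If $m\ge L^{14}d^{3/2}n^{1/4}$, then $\nu\ge L^{14}\sqrt d/2$ and $\rho\ge4L\sqrt d$, and we are done.

Otherwise $m\ge L^{14}dn^{1/3}$. This is because the alternative $m\ge L^{14}\sqrt{nd}$, together with $m\ge L^{14}d^2$, implies it. Hence
$$\nu^2\ge\frac{L^{14}m}{4d^2}\ge\frac{L^{28}}4,$$
and $\rho\ge\nu^{1/3}\ge L$. If $\rho<4\sqrt d$, then $\nu<64\sqrt d$ and $\rho\ge\nu/16$. Thus $\rho^2d^2\ge m$, which gives $\gamma\rho^2\ge L^7$. □

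Fix a stage with window $w\ge1$. Put $a_i=\epsilon_i/w$ and $z^*=(\beta^*-b)/w$. Then
$$F(z^*+u)=\sum_i\Psi(a_i-\langle x_i,u\rangle),$$
which does not depend on the current estimate $b$. With $V_i=1+\sigma_i^2/w^2$, define
$$N=\sum_i\mathbb Ee^{-a_i^2/2}=\sum_iV_i^{-1/2},\qquad H=\sum_i\mathbb E\psi'(a_i)=\sum_iV_i^{-3/2}+\gamma N.$$
We have $H\ge m/3+\gamma N$, and therefore
$$H^2\ge\gamma mN=L^7(d^2+\rho^2d)N.\tag{7}$$
The function $\psi'(a)=(1+\gamma-a^2)e^{-a^2/2}$ is entire. Cauchy's estimate on circles of radius 2 gives
$$\frac{|\psi^{(k+1)}(a')|}{k!}\le C2^{-k}e^{-a^2/4}\qquad\text{for }k\ge0\text{ and real }a,a'\text{ with }|a'-a|\le1.\tag{8}$$

**Lemma C.2.** *With probability $1-O(1/L)$, the following hold in every stage:*

1. *$\|\nabla F(z^*)\|=o(H/\rho)$.*
2. *$\nabla^2F(z^*+u)\succeq0.6H\,I$ whenever $\|u\|\le1/(2\sqrt d)$.*
3. *$\sum_ie^{-a_i^2/4}\le L^2N$.*

*Proof.* Define the tensors
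$$M_k=\sum_i\frac{\psi^{(k+1)}(a_i)}{k!}\,x_i^{\otimes(k+2)}.$$
Pairwise independence and (8) give
$$\mathbb E\|M_k-\mathbb EM_k\|_F^2\le C4^{-k}d^{k+2}N,\qquad\mathbb E\|\nabla F(z^*)\|^2\le Cd(N+\gamma^2n).$$
Also $\mathbb E\sum_ie^{-a_i^2/4}\le2N$. Apply Markov's inequality and a union bound over the $O(L)$ stages. With probability $1-O(1/L)$ we obtain part 3, together with
$$\|\nabla F(z^*)\|\le L^2\big(\sqrt{Nd}+\gamma\sqrt{nd}\big),\qquad\sum_{k\ge0}d^{-k/2}\|M_k-\mathbb EM_k\|_F\le L^2d\sqrt N.$$
By (7) and Lemma C.1, these bounds are $o(H/\rho)$ and $o(H)$ respectively. This proves part 1.

The Taylor series of the Hessian is
$$\nabla^2F(z^*+u)=\sum_k(-1)^kM_k[u^{\otimes k}].$$
So the Hessian is within $o(H)$ of its expectation, uniformly over $\|u\|\le1/(2\sqrt d)$. For such $u$ we have $|\langle x_i,u\rangle|\le1/2$. For $|\tau|\le1/2$, Gaussian integration gives
$$\mathbb E\psi'(a_i-\tau)=\big(V_i^{-3/2}(1-\tau^2/V_i)+\gamma V_i^{-1/2}\big)e^{-\tau^2/(2V_i)}\ge0.66\,\mathbb E\psi'(a_i).$$
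Since $a_i$ is independent of $x_i$ and $\mathbb Ex_ix_i^\top=I$, the expected Hessian is at least $0.66H\,I$. This proves part 2. □

We also need one property of the design. The norm bound for matrices with independent isotropic sub-Gaussian rows [Vershynin, 2018, Theorem 4.6.1] and a union bound show that, with probability $1-o(1)$,
$$\Big\|\sum_{i\in J}x_ix_i^\top\Big\|\le C(d+|J|L)\qquad\text{for all }J\subseteq[n].\tag{9}$$
For a unit vector $v$, let $J_v=\{i:|\langle x_i,v\rangle|>L\}$. Then (9) gives $|J_v|L^2\le C(d+|J_v|L)$, so $|J_v|\le Cd/L^2$. From now on we assume (9) and the conclusions of Lemma C.2.

**Lemma C.3.** *If $\|z^*\|\le1/\rho$, then $\nabla^2P(z^*)\succeq\frac H2I$ and $\|\nabla P(z^*)\|=o(H/\rho)$.*

*Proof.* If $P=F$, this is Lemma C.2. So let $P$ be the cubic, and put $\tau_i=\langle x_i,z^*\rangle$. For $\theta\in[0,1]$,
$$\nabla^2(F-P)(\theta z^*)=\sum_i\zeta_ix_ix_i^\top,$$
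where
$$\zeta_i=\psi'(a_i+\tau_i-\theta\tau_i)-\psi'(a_i+\tau_i)+\theta\tau_i\psi''(a_i+\tau_i).$$
We always have $|\zeta_i|\le C|\tau_i|\le C\sqrt d$. If $|\tau_i|\le L/\rho$, then Taylor's theorem and (8) give $|\zeta_i|\le C(L/\rho)^2e^{-a_i^2/4}$.

Fix a unit vector $v$ and let $J=J_v\cup\{i:|\tau_i|>L/\rho\}$. Since $\|z^*\|\le1/\rho$, we have $|J|\le Cd/L^2$. By (9), $\sum_{i\in J}\langle x_i,v\rangle^2\le Cd$. Treating $J$ and its complement separately gives
$$\sum_i|\zeta_i|\langle x_i,v\rangle^2\le Cd^{3/2}+\frac{CL^6N}{\rho^2}=o(H).$$
The last step uses $H\ge m/3\ge L^{14}d^2/3$, together with $H\ge\gamma N$ and $\gamma\rho^2\ge L^7$.

Thus the two Hessians differ by $o(H)$ along the segment from 0 to $z^*$. The gradients agree at 0, so they differ by $o(H/\rho)$ at $z^*$. Lemma C.2 completes the proof. □

**Final error bound.** We show by induction that $\|b-\beta^*\|\le w/\rho$ at the start of each stage. This holds initially because $w\ge n\rho$.

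Assume it for the current stage. By Lemma C.3, $z^*\in\mathcal K$. The set $\mathcal K$ is convex, and $P$ is convex on it. For the cubic this holds by construction. For $P=F$ it follows from Lemma C.2, since $\mathcal K\subseteq\mathcal B(z^*,1/(2\sqrt d))$.

Let $u=\hat z-z^*$. In both cases,
$$\nabla^2P(z^*+\theta u)\succeq(1-\theta)\tfrac H2I\qquad\text{for }\theta\in[0,1].$$
For the cubic, this is because the Hessian is affine and is positive semidefinite at $\hat z$. Integrating twice gives
$$1\ge P(\hat z)-P(z^*)\ge\frac H6\|u\|^2-o(H/\rho)\,\|u\|.$$
Since $\gamma\le1$, we have $H/\rho^2\ge m/(3\rho^2)\ge L^7/3$. So the last display forces $\|u\|\le1/(2\rho)$. This is the induction hypothesis for the window $w/2$. After the last stage the error is at most $1/(2\rho)\le L^{14}r(m)$.

**Running time.** The third derivatives of $P$ are bounded by $n^{O(1)}$. By Lemma C.3, $\mathcal K$ therefore contains a ball of radius $n^{-O(1)}$. A point of $\mathcal B(0,1/\rho)$ outside $\mathcal K$ is separated from $\mathcal K$ using a negative eigenvector of the Hessian. At a point of $\mathcal K$, the gradient of $P$ gives a valid cut. The ellipsoid method thus performs each of the $O(L)$ minimizations in polynomial time, and we stop it if it exceeds that bound. □
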